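\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}
\numberwithin{equation}{section}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\tK}{\widetilde{K}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Controllers and the $\nu$-metric for $H^\infty$]{The controllers for which the $\nu$-metric for $H^\infty$ gives the robust stability inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

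\begin{abstract}
In \cite{Sas12} and \cite{FS}, Vinnicombe's $\nu$-metric was extended to all plants stabilizable over $H^\infty$ by means of winding numbers on shrinking annuli. With coprime factorizations normalized on the unit circle, we ask which controllers $C$ satisfy the robust stability inequality $\mu_{P,C}\geq\mu_{P_0,C}-d_\nu(P_0,P)$ for all pairs of such plants. We prove that $C$ does so if and only if it is scalar and its normalized coprime factors satisfy $\limsup_{r\to1}(|N_C(r\zeta)|^2+|D_C(r\zeta)|^2)=1$ at every point $\zeta$ of the circle. Thus every scalar rational controller has this property, a pure delay does not, and no controller with more than one input or output does.
\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the frequency domain test by which a controller, designed for a model of an infinite-dimensional linear system, is certified to stabilize the true system.

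We begin with the stabilization problem. The stable transfer functions form the Hardy algebra $H^\infty$ of the unit disk $\mD$. A plant $P$ and a controller $C$ are matrices, of sizes $p\times m$ and $m\times p$, over its field of fractions. One says that $C$ stabilizes $P$ if
\[
H(P,C):=\begin{bmatrix}P\\ I\end{bmatrix}(I-CP)^{-1}\begin{bmatrix}-C& I\end{bmatrix}
\]
has entries in $H^\infty$. The stability margin $\mu_{P,C}$ is then $\|H(P,C)\|_\infty^{-1}$, and it is $0$ otherwise. For rational systems, Vinnicombe \cite{Vin93} introduced the $\nu$-metric $d_\nu$ and proved that
\begin{equation}\label{RS}
\mu_{P,C}\geq\mu_{P_0,C}-d_\nu(P_0,P).
\end{equation}
In particular, $C$ stabilizes every plant at distance less than $\mu_{P_0,C}$ from $P_0$.

In \cite{BS12}, this theory was carried over to rings of stable transfer functions that lie in a Banach algebra $S$ with an involution and an index function. In \cite{Sas12}, a $\nu$-metric for $H^\infty$ was defined using winding numbers on the annuli $\mathbb A_r=\{r<|z|<1\}$. Frentz and Sasane \cite{FS} identified it with the abstract construction for $S=\varinjlim C_b(\mathbb A_r)$ and the limiting winding number $W$. It is recalled in Definition~\ref{def} below.

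The word ``normalized'' has two meanings here. The abstract theory uses coprime factorizations with $N^*N+D^*D=I$ in $S$, which says that $N^*N+D^*D\to I$ uniformly as $|z|\to1$. The factorizations that all stabilizable plants possess satisfy this identity only almost everywhere on the unit circle $\mT$. It is the latter that are used in \cite[Remark~3.13]{Sas12} and \cite[Section~6]{FS}, and we use them too. The two notions differ already for the plant $e^{-sT}(s-a)/(s-b)$ treated in \cite{FS}, where $|N|^2+|D|^2\to1/2$ as $s\to+\infty$. So although \eqref{RS} is stated for all stabilizable systems in \cite[Theorem~3.15]{Sas12}, the abstract theory yields it only when $P_0$, $P$ and $C$ are all normalized in $S$. The closest result known to us is of this kind: \eqref{RS} holds when all three have normalized factorizations over the algebra $QA$ of analytic quasicontinuous functions \cite[Corollary~3.5]{BS12b}, \cite[Theorem~3.18]{Sas12}.

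A designer chooses the controller, but has no say in the regularity of the true plant. It is therefore natural to ask: \emph{for which controllers does \eqref{RS} hold for all stabilizable plants?} We give a complete answer. Below, $\mS(p,m)$ is the set of stabilizable $p\times m$ plants.

\begin{theorem}\label{main}
For $C\in\mS(m,p)$, the following are equivalent.
\begin{enumerate}
\item The inequality \eqref{RS} holds for all $P_0,P\in\mS(p,m)$.
\item There is a $c>0$ such that $C$ stabilizes $P$ whenever $P_0,P\in\mS(p,m)$ and $d_\nu(P_0,P)<c\,\mu_{P_0,C}$.
\item We have $p=m=1$, and the normalized coprime factors of $C$ satisfy
\begin{equation}\label{rad}
\limsup_{r\to1}\big(|N_C(r\zeta)|^2+|D_C(r\zeta)|^2\big)=1\quad\text{for every }\zeta\in\mT.
\end{equation}
\end{enumerate}
\end{theorem}

The equality in \eqref{rad} always holds for almost every $\zeta$, so the theorem says that a single exceptional radius matters. Scalar rational controllers satisfy \eqref{rad}, and for them the test needs no regularity of either plant. With two inputs or two outputs, even $C=0$ fails (2).

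The question is akin to that of Douglas, whether a Toeplitz operator is invertible when the harmonic extension of its symbol is bounded away from zero, which Wolff \cite{Wol} answered in the negative. Our main tools are Rossi's local maximum modulus principle, Poletsky's theorem on analytic disks, and the Helson--Szeg\H{o} theorem.

The paper is arranged as follows:
\begin{enumerate}
\item In Section~2 we fix notation and collect standard facts.
\item In Section~3 we prove that (3) implies (1). Clearly (1) implies (2), with $c=1$.
\item In Section~4 we prove a lemma on moving boundary values while avoiding an obstacle inside the disk.
\item In Sections~5 and~6 we use this lemma to show that (2) fails for scalar controllers violating \eqref{rad}, and for all matrix controllers. This completes the proof of Theorem~\ref{main}.
\item In Section~7 we give examples and a corollary.
\end{enumerate}

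\section{Notation}

We write $|\cdot|$ for the Euclidean norm, for the induced matrix norm, and for normalized Lebesgue measure on $\mT$. Adjoints are taken pointwise, also inside the disk: $F^*(z)=F(z)^*$.

\subsection{Plants and the $\nu$-metric}

A plant is stabilizable if and only if it has a right coprime factorization over $H^\infty$, and it then also has a left one \cite{Smi}. By the spectral factorization theorem \cite{WM}, a bounded, uniformly positive definite matrix function on $\mT$ equals $O^*O$ for some $O$ invertible over $H^\infty$. So the factorizations $P=ND^{-1}=\widetilde D^{-1}\widetilde N$ and $C=N_CD_C^{-1}=\widetilde D_C^{-1}\widetilde N_C$ can be \emph{normalized}, meaning that, with
\[
G=\begin{bmatrix}N\\ D\end{bmatrix},\quad
\tG=\begin{bmatrix}-\widetilde D&\widetilde N\end{bmatrix},\quad
K=\begin{bmatrix}D_C\\ N_C\end{bmatrix},\quad
\tK=\begin{bmatrix}-\widetilde N_C&\widetilde D_C\end{bmatrix},
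\]
the matrices $[\,G\ \ \tG^*]$ and $[\,K\ \ \tK^*]$ are unitary almost everywhere on $\mT$. Subscripts on $P$ are inherited by $G$ and $\tG$. The controller $C$ stabilizes $P$ if and only if $\tK G$ is invertible over $H^\infty$, and then $H(P,C)=G(\tK G)^{-1}\tK$. In the scalar case we take the left and right factors to be equal, so that $|\tK|=|K|$ everywhere.

A bounded continuous function on $\mD$ is invertible in $S=\varinjlim C_b(\mathbb A_r)$ if and only if it is bounded away from zero on some $\mathbb A_r$. Its index $W$ is then its winding number along the circles $|z|=\rho$, $r<\rho<1$.

\begin{definition}[\cite{Sas12}, \cite{FS}]\label{def}
For $P_0,P\in\mS(p,m)$,
\[
d_\nu(P_0,P):=\begin{cases}\|\tG G_0\|_\infty&\text{if $\det(G_0^*G)$ is invertible in $S$ and $W(\det(G_0^*G))=0$,}\\ 1&\text{otherwise.}\end{cases}
\]
\end{definition}

On $\mT$, the number $|\tG G_0|=|\tG_0G|$ is the sine of the largest angle between the ranges of $G_0$ and $G$. We keep the established name for $d_\nu$, but we neither use nor assert the triangle inequality for it.

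\begin{remark}\label{symbols}
In our constructions we specify $P_0$ and $P$ by $(p+m)\times m$ matrices $V_0$ and $V$ that are left invertible over $H^\infty$. These differ from $G_0$ and $G$ by invertible right factors. If $\det(V_0^*V)$ is bounded away from zero on all of $\mD$, the first case of Definition~\ref{def} therefore applies. To see that $C$ does not stabilize $P$, it is enough to find a point of $\mD$ where $|\det(\tK V)|$ is smaller than its essential infimum on $\mT$.

These properties, and the invertibility of $\tK V_0$, persist under small perturbations of $V_0$ and $V$, and $d_\nu(P_0,P)$ and $\mu_{P_0,C}$ then vary continuously. So we need not check that the lower $m\times m$ blocks have determinants not identically zero: this is achieved by adding a small multiple of $I$ to them.
\end{remark}

\subsection{The maximal ideal space}

See \cite{Gam}, \cite{Gar} for the following facts. Let $\fM$ be the maximal ideal space of $H^\infty$, and identify functions with their Gelfand transforms. By the corona theorem, $\mD$ is dense in $\fM$. Hence an element of $C(\fM)$ is invertible in $S$ exactly when it has no zero on $\fM\setminus\mD=\{|z|=1\}$. The \v{S}ilov boundary $X\subset\fM$ satisfies $C(X)=L^\infty(\mT)$, and we identify measurable subsets of $\mT$ with clopen subsets of $X$.

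Each $y\in\fM$ has a unique representing measure $\omega_y$ on $X$. For closed $E\subset X$, the set
\[
\widehat E:=\{y\in\fM:\omega_y(E)=1\}
\]
is the maximal ideal space of the uniform closure of $H^\infty|_E$. For clopen $E$, let $\chi_E$ be the outer function with modulus $1$ on $E$ and $1/2$ on $X\setminus E$. Then $|\chi_E(y)|=2^{\omega_y(E)-1}$, and so $\chi_E^n\to0$ uniformly outside every neighbourhood of $\widehat E$.

\begin{lemma}\label{partition}
Let $F$ be a continuous matrix function on $\fM$ and let $\delta>0$. There is a finite partition of $X$ into clopen sets $E$ such that each $F(\widehat E)$ has diameter less than $\delta$.
\end{lemma}

\begin{proof}
The scalar functions for which this is true for all $\delta$ form a closed self-adjoint subalgebra of $C(\fM)$. It contains each $f\in H^\infty$, since $f(\widehat E)$ lies in the convex hull of $f(E)$. Now apply the Stone--Weierstrass theorem.
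\end{proof}

\section{Validity of the inequality under the radial condition}

In this section $p=m=1$. Let $E\subset X$ be closed, and let $U$ be a relatively open subset of $\widehat E$ disjoint from $E$. Rossi's theorem \cite{Ros}, \cite[Section~III.8]{Gam} says that $|f|\leq\max_{\partial U}|f|$ on $U$ for all $f\in H^\infty$. Here boundaries are taken in $\widehat E$, and the maximum over the empty set is $0$. We need the well-known extension to quotients, and include its proof.

\begin{lemma}\label{rossi}
If $f,g\in H^\infty$ and $g$ has no zero on $\overline U$, then $|f/g|\leq\max_{\partial U}|f/g|$ on $U$.
\end{lemma}

\begin{proof}
Otherwise, after scaling $f$, we have $|f/g|\leq1$ on $\overline U$, and $Z:=\{y\in\overline U:f(y)=g(y)\}$ is a nonempty compact subset of $U$. Take a point $y_1$ of the \v{S}ilov boundary of $H^\infty|_Z$. Let $U_1\subset U$ be an open neighbourhood of $y_1$ on which $|g/g(y_1)-1|\leq1/2$. There is a $k\in H^\infty$ with $\max_Z|k|=1$ and $|k|<1$ on $Z\setminus U_1$. The function $k\cdot((1+f/g)/2)^n$ is a uniform limit on $\overline{U_1}$ of elements of $H^\infty$. It has modulus $1$ at a point of $U_1$, and for large $n$ it has modulus less than $1$ on $\partial U_1$. This contradicts Rossi's theorem.
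\end{proof}

Now suppose that
\[
d:=d_\nu(P_0,P)<\mu:=\mu_{P_0,C},
\]
and set
\[
q:=G_0^*G,\qquad u_0:=\tK G_0,\qquad u:=\tK G,\qquad \Lambda:=\frac{u}{u_0\,q}.
\]
Since $0<\mu\leq1$, the function $u_0$ is invertible in $H^\infty$, the function $q$ has no zero on $\fM\setminus\mD$, and $W(q)=0$. On $X$ we have $I=G_0G_0^*+\tG_0^*\tG_0$, and hence $u=u_0q+(\tK\tG_0^*)(\tG_0G)$. This gives Vinnicombe's estimate
\begin{equation}\label{onX}
|\Lambda-1|\leq\frac{d\sqrt{1-\mu^2}}{\mu\sqrt{1-d^2}}<1\quad\text{on }X.
\end{equation}
The identity used here is not available off $X$. The next lemma takes its place, and it assumes nothing about $|G_0(y)|$ or $|G(y)|$.

\begin{lemma}\label{wall}
If $y\in\fM\setminus\mD$ and $|K(y)|=1$, then $\Lambda(y)\notin(-\infty,0]$.
\end{lemma}

\begin{proof}
Let $E$ be the support of $\omega_y$. The functions $K$ and $z$ have modulus $1$ on $E$, and so do their means with respect to $\omega_y$. Hence they are constant on $E$, and therefore on $\widehat E$. In particular $\widehat E\subset\fM\setminus\mD$. Put $n_0:=K(y)^*G_0$ and $n:=K(y)^*G$, which belong to $H^\infty$. Since $[\,K(y)\ \ \tK(y)^*]$ is unitary,
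\[
q=\overline{n_0}\,n+\overline{u_0}\,u\neq0\quad\text{on }\widehat E.
\]
Let $Z$ be the compact subset of $\widehat E$ where $\Lambda\in(-\infty,0]$. By \eqref{onX}, it is disjoint from $E$. On the relatively open set $U_0\subset\widehat E$ where $|u_0u|<|n_0n|$, define
\[
\Psi:=-\frac{n_0\,u}{u_0\,n}.
\]
We claim that
\begin{equation}\label{flat}
Z=\{x\in U_0:\Psi(x)\in[0,\infty)\}.
\end{equation}
A point where $u=0$ belongs to both sides, because $q\neq0$. At a point where $u\neq0$, put $\kappa:=\overline{(n_0/u_0)}\,(n/u)$. Then $1/\Lambda=|u_0|^2(1+\kappa)$, so the point lies in $Z$ exactly when $\kappa\in(-\infty,-1)$. It lies in $U_0$ exactly when $|\kappa|>1$, and then $\Psi=-|n_0/u_0|^2/\kappa$. This proves \eqref{flat}.

Suppose that $Z\neq\emptyset$, and let $s:=\max_Z\Psi$. Choose a relatively open $U\supset Z$ with $\overline U\subset U_0\setminus E$. By \eqref{flat}, there is a $\delta>0$ such that $\dist(\Psi,[0,\infty))\geq2\delta$ on $\partial U$. Also, $\Psi-s-\delta$ has no zero on $\overline U$. Its reciprocal is thus a quotient as in Lemma~\ref{rossi}. It has modulus $1/\delta$ at a point of $Z$, and modulus at most $1/(2\delta)$ on $\partial U$, which is impossible. So $Z=\emptyset$, and the lemma follows because $y\in\widehat E$.
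\end{proof}

The radial condition enters through Lindel\"of's reflection argument.

\begin{lemma}\label{compact}
Assume \eqref{rad}, and let $r,\varepsilon\in(0,1)$. The component $\Omega$ of
\[
\{z\in\mD:|z|<r\ \text{ or }\ |K(z)|<1-\varepsilon\}
\]
that contains $0$ is relatively compact in $\mD$.
\end{lemma}

\begin{proof}
Suppose that a path $\gamma$ in $\{|K|<1-\varepsilon\}$ joins $v$ to $w$. We claim that $|K|\leq1-\varepsilon/2$ on the hyperbolic geodesic segment from $v$ to $w$. After an automorphism of $\mD$, we may take $v$ and $w$ to be real. The subharmonic function $|K(z)|+|K(\overline z)|$ is at most $2-\varepsilon$ on the closed curve formed by $\gamma$ and its reflection in $\mR$. Each point between $v$ and $w$ either lies on this curve or has odd winding number with respect to it. The claim follows from the maximum principle.

If $\Omega$ is not relatively compact, there are such paths with endpoints $v_n\to v$ and $w_n\to\zeta$, where $|v_n|=r$ and $\zeta\in\mT$. Hence $|K|\leq1-\varepsilon/2$ on the geodesic ray from $v$ to $\zeta$. The hyperbolic distance from $t\zeta$ to this ray tends to $0$ as $t\to1$. By the Schwarz--Pick lemma, $\limsup_{t\to1}|K(t\zeta)|\leq1-\varepsilon/2$, contrary to \eqref{rad}.
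\end{proof}

\begin{theorem}\label{suff}
If $C\in\mS(1,1)$ satisfies \eqref{rad}, then \eqref{RS} holds for all $P_0,P\in\mS(1,1)$.
\end{theorem}

\begin{proof}
We may assume that $d<\mu$. By Lemma~\ref{wall} and compactness, there is an $\varepsilon\in(0,1/2)$ such that $q\neq0$ where $|z|\geq1-2\varepsilon$, and $\Lambda\notin(-\infty,0]$ on the compact set
\[
Y:=\{y\in\fM:|z(y)|\geq1-2\varepsilon,\ |K(y)|\geq1-2\varepsilon\}.
\]
In particular, $|u|\geq\delta$ on $Y$ for some $\delta>0$.

Let $r\in(1-\varepsilon,1)$, and take $\Omega$ from Lemma~\ref{compact}. Then $Y$ contains a neighbourhood of $\partial\Omega$. The closed squares of a fine grid that meet $\overline\Omega$ therefore form a region whose boundary cycle lies in $Y\cap\mD$. The total winding number along this cycle is zero for $\Lambda$, which omits $(-\infty,0]$. It is zero for $u_0$, which is invertible, and for $q$, because $W(q)=0$. So it is zero for $u=\Lambda u_0q$. By the argument principle $u$ has no zero in $\Omega$, and by the minimum modulus principle $|u|\geq\delta$ there. Letting $r\to1$, we see that $u$ is invertible in $H^\infty$.

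Thus $C$ stabilizes $P$, and $\mu_{P,C}=\min_X|\tK G|$. On $X$, the numbers $|\tK G|$, $|\tK G_0|$ and $|\tG G_0|$ are the chordal distances between the three lines in $\mC^2$ spanned by $K$, $G_0$ and $G$. The triangle inequality for the chordal distance gives \eqref{RS}.
\end{proof}

\section{Moving boundary values past an obstacle}

Throughout this section, $\pi$ is either the identity map of $\mC^2$, or the map $\mC^3\to\mC^2$ given by $\pi(x_1,x_2,x_3)=(x_1,x_2+\overline{x_3})$. A map from a disk to $\mC^2$ is \emph{admissible} if it has the form $\pi\circ\gamma$ with $\gamma$ holomorphic. So its first component is holomorphic, and its second component is holomorphic in the first case and harmonic in the second.

We use the following theorem of Poletsky \cite{Pol}; see also \cite{BuS}. If $\varphi$ is a bounded upper semicontinuous function on an open set $\Omega\subset\mC^n$, then the infimum of $\int_\mT\varphi\circ\gamma$, over polynomial maps $\gamma$ with $\gamma(\overline\mD)\subset\Omega$ and $\gamma(0)=x$, is a plurisubharmonic function of $x$. Step~2 below adapts the method of attaching disks in those papers to functions that are continuous only on $\fM$.

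\begin{lemma}\label{move}
Let $\Gamma\subset\Sigma\subset\mC^2$ be compact. Suppose that each point of $\Sigma\setminus\Gamma$ is the image of the centre of a disk under a nonconstant admissible map into $\Sigma$. Let $F:\fM\to\mC^2$ be continuous with $F(X)\subset\Sigma$, and let $\varepsilon>0$. Then there is a bounded admissible map $h$ on $\mD$ such that
\begin{itemize}
\item[(a)] $\dist(F+h,\Gamma)\leq\varepsilon$ almost everywhere on $\mT$;
\item[(b)] at each $z\in\mD$, either $|h(z)|\leq\varepsilon$ or $\dist(F(z)+h(z),\Sigma)\leq\varepsilon$;
\item[(c)] $|h(z)|\leq\varepsilon$ for $|z|\leq1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Omega$ and $\Omega'$ be the open $\varepsilon/2$-neighbourhoods of $\Sigma$ and $\Gamma$.

\emph{Step 1.} For $x\in\Omega$, let $v(x)$ be the infimum of $|\{\xi\in\mT:x+\pi\gamma(\xi)\notin\Omega'\}|$ over polynomial maps $\gamma$ with $\gamma(0)=0$ and $x+\pi\gamma(\overline\mD)\subset\Omega$. We show that $v\equiv0$. By Poletsky's theorem, $v\circ\pi$ is plurisubharmonic on $\pi^{-1}(\Omega)$. So $v$ is upper semicontinuous, and subharmonic along admissible maps.

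Fix $e\in\mC^2$ with $|e|<\varepsilon/2$. Among the points where $v|_{\Sigma+e}$ attains its maximum, choose a point $x$ of largest norm. If $x\notin\Gamma+e$, there is a nonconstant admissible map into $\Sigma+e$ centred at $x$. By the maximum principle $v$ is constant along it, so its norm is largest at the centre. This is impossible for a nonconstant harmonic map. Thus $x\in\Omega'$ and $v(x)=0$. The sets $\Sigma+e$ cover $\Omega$, and so $v\equiv0$.

\emph{Step 2.} Let $\Phi:\fM\to\mC^2$ be continuous with $\Phi(X)\subset\Omega$. Put $B:=\{\zeta\in\mT:\Phi(\zeta)\notin\Omega'\}$, and let $\eta>0$. We construct an admissible $k$, continuous on $\fM$, such that
\begin{itemize}
\item[(i)] $(\Phi+k)(X)\subset\Omega$ and $|\{\zeta\in\mT:(\Phi+k)(\zeta)\notin\Omega'\}|\leq2\eta$;
\item[(ii)] at each point of $\mD$, either $|k|\leq\eta$ or $\Phi+k\in\Omega$;
\item[(iii)] $|k|\leq\eta$ on $\{|z|\leq1/2\}$ and almost everywhere on $\mT\setminus B$.
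\end{itemize}
By Step~1, for each $x\in\Phi(X)$ there are a polynomial map $\gamma$ with $\gamma(0)=0$, a compact set $J\subset\mT$ with $|J|>1-\eta$, and a $\delta>0$, such that
\begin{equation}\label{disks}
x'+\pi\gamma(\overline\mD)\subset\Omega\quad\text{and}\quad x'+\pi\gamma(J)\subset\Omega'\qquad\text{whenever }|x'-x|<3\delta.
\end{equation}
Cover $\Phi(X)$ by finitely many of the balls with centre $x$ and radius $\delta$. By Lemma~\ref{partition}, we can partition $B$ into finitely many sets $E_j$, with associated data $x_j,\gamma_j,J_j,\delta_j$, so that $|\Phi-x_j|<2\delta_j$ on $\widehat E_j$. The compact sets $\widehat E_j$ are disjoint, and so they have disjoint neighbourhoods $U_j$ on which this inequality persists. For $\xi\in\mT$, put
\[
k:=\sum_j\pi\gamma_j\big(\xi z^n\chi_{E_j}^n\big).
\]
As $n\to\infty$, the $j$th term tends to $0$ uniformly on $\fM\setminus U_j$, on $X\setminus E_j$ and on $\{|z|\leq1/2\}$, and uniformly in $\xi$. For large $n$, \eqref{disks} therefore gives $\Phi+k\in\Omega$ on each $U_j$. We obtain (ii), (iii) and the first part of (i). Since $\Omega'$ is open, for large $n$ the subset of $\mT\setminus B$ where $\Phi+k\notin\Omega'$ has measure at most $\eta$. Finally, at almost every $\zeta\in E_j$ we have $\Phi+k\in\Omega'$ provided that $\xi\zeta^n\chi_{E_j}(\zeta)^n\in J_j$. By Fubini's theorem, there is a $\xi$ for which this proviso fails on a subset of $B$ of measure at most $\eta$. This proves (i).

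\emph{Step 3.} Apply Step~2 repeatedly, with $\eta_l=2^{-l-1}\varepsilon$ and $\Phi=F+k_1+\dots+k_{l-1}$, to obtain $k_l$ for $l\geq1$. For $l\geq2$,
\[
\|k_l\|_{L^2(\mT)}^2\leq2\eta_{l-1}(\operatorname{diam}\Omega)^2+\eta_l^2.
\]
So $h:=\sum k_l$ converges in $L^2(\mT)$, almost everywhere on $\mT$, and locally uniformly in $\mD$, and it is admissible. Property (a) follows from (i) and the Borel--Cantelli lemma, and (c) follows from (iii).

For (b), fix $z\in\mD$ and consider the indices $l$ with $|k_l(z)|>\eta_l$. If there are none, then $|h(z)|\leq\varepsilon/2$. If there is a last one, then (ii) shows that $F(z)+h(z)$ is within $\varepsilon/2$ of $\Omega$. If there are infinitely many, then $F(z)+h(z)\in\overline\Omega$. This proves (b), which also shows that $h$ is bounded.
\end{proof}

\section{Necessity of the radial condition}

In this section $C\in\mS(1,1)$, and \eqref{rad} fails at a point $\zeta$. Choose a column $L$ over $H^\infty$ with $\tK L=1$. Then $\det[\,K\ \ L\,]=1$. Since $K$ and $\tK^*$ are orthogonal at each point of $\fM$,
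\begin{equation}\label{frame}
L=\psi K+\frac{\tK^*}{|K|^2},\qquad\text{where }\psi:=\frac{K^*L}{|K|^2}\in C(\fM).
\end{equation}
Consequently, for scalars $a$ and $b$,
\begin{equation}\label{inner}
(aK+L)^*(bK+L)=|K|^2\Big(\overline{(a+\psi)}\,(b+\psi)+|K|^{-4}\Big).
\end{equation}

\subsection{Use of the exceptional radius}

In this subsection we pass to the upper half-plane by $w=i(\zeta-z)/(\zeta+z)$. As $K$ is not constant, $|K|<1$ at interior points. So there is a $c_0>0$ with
\[
1-|K(iy)|^2\geq c_0\qquad(0<y\leq1).
\]
The letter $M$ denotes positive constants that may change from line to line. For a bounded real function $\sigma$ on $\mR$ and $0<s<t\leq1$, write
\[
I_{s,t}(\sigma):=\int_{s<|x|<t}\sigma(x)\,\frac{dx}{x}.
\]

\begin{lemma}\label{drift}
There are an invertible $g\in H^\infty$ and a constant $M$ such that
\[
I_{s,t}(\im(g\psi))\geq\frac{c_0}{2}\log\frac ts-M\qquad(0<s<t\leq1).
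\]
\end{lemma}

\begin{proof}
For $0<y\leq1$, the function $k_y(w):=\tK(iy)K(w)$ is bounded by $1$ and vanishes at $iy$. By the Schwarz lemma,
\[
g_y(w):=i\,k_y(w)\,\frac{wy}{\pi(w^2+y^2)}\qquad\text{satisfies}\qquad|g_y(w)|\leq\frac{|w|y}{|w+iy|^2}\leq\min\Big\{\frac{|w|}y,\frac y{|w|}\Big\}.
\]
By \eqref{frame}, $k_y\psi=\tK(iy)L-\tK(iy)\tK^*$ on $\mR$. The Poisson formula therefore gives
\[
\int_\mR g_y\psi\,\frac{dx}x=i\big(1-|K(iy)|^2\big).
\]
Let $f$ be the sum of the $g_y$ over $y=1,e^{-1},e^{-2},\dots$. Then $f\in H^\infty$. A term with $s\leq y\leq t$ contributes at least $c_0-M(s/y+y/t)$ to $I_{s,t}(\im(f\psi))$. The terms with $y<s$ and $y>t$ contribute at most $My/s$ and $Mt/y$, respectively, in absolute value. Summing the geometric series, we get
\begin{equation}\label{f}
I_{s,t}(\im(f\psi))\geq c_0\log(t/s)-M.
\end{equation}

It remains to make $f$ invertible. Let $T\geq1$; the constants $M$ in the rest of this proof do not depend on $T$. For $j\geq0$ put $t_j:=e^{-jT}$ and
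\[
\varphi_j(w):=\frac w{w+it_{j+1}}-\frac w{w+it_j}.
\]
In the closed upper half-plane,
\[
|\varphi_j|\leq\min\{1,\ |w|/t_{j+1},\ t_j/|w|\},\qquad|1-\varphi_j|\leq t_{j+1}/|w|+|w|/t_j.
\]
Choose $\vartheta_j\in\{0,\pi\}$ with $e^{i\vartheta_j}I_{t_{j+1},t_j}(\im\psi)\geq0$, and set $f_T:=\exp(i\sum_j\vartheta_j\varphi_j)$. The bounds above give $M^{-1}\leq|f_T|\leq M$, and
\[
|f_T(x)-e^{i\vartheta_j}|\leq M\big(t_{j+1}/|x|+|x|/t_j\big)\qquad(t_{j+1}<|x|<t_j).
\]
Hence $I_{t_{j+1},t_j}(\im(f_T\psi))\geq-M$ for each $j$. Allowing for two incomplete intervals,
\begin{equation}\label{fT}
I_{s,t}(\im(f_T\psi))\geq-(M/T)\log(t/s)-MT.
\end{equation}
Fix $M_1>0$ so that $|f+M_1f_T|\geq1$ for every $T$. By \eqref{f} and \eqref{fT}, the function $g:=f+M_1f_T$ has the required property when $T$ is large.
\end{proof}

We write $\widetilde\sigma$ for the conjugate function of $\sigma$, and use the same symbols for harmonic extensions. By the theorems of Helson--Szeg\H{o} \cite{HS} and Hunt--Muckenhoupt--Wheeden \cite{HMW} (see \cite[Chapters~IV and~VI]{Gar}), a weight $\varrho$ on $\mR$ satisfies
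\begin{equation}\label{A2}
\int_J\varrho\,dx\int_J\varrho^{-1}dx\leq M\,(\operatorname{length}J)^2\quad\text{for all bounded intervals }J
\end{equation}
if and only if $\log\varrho=v_1+\widetilde{v_2}$ with $v_1,v_2$ real and bounded and $\|v_2\|_\infty<\pi/2$.

\begin{lemma}\label{seed}
There are $a,u\in H^\infty$ such that $a+\psi$ has no zero on $\fM$, the function $u$ is the product of $(w-i)/(w+i)$ and an invertible element of $H^\infty$, and
\[
u\cdot(a+\psi)\notin(-\infty,0]\quad\text{on }X.
\]
\end{lemma}

\begin{proof}
Take $g$ from Lemma~\ref{drift}, and $\eta>0$ so small that $|\eta g\psi|\leq1/2$ on $\fM$. Put $a:=1/(\eta g)$. Then $a+\psi=a(1+\eta g\psi)$ has no zero. On $\mR$, let $\sigma:=\operatorname{Arg}(1+\eta g\psi)=\eta\im(g\psi)+O(\eta^2)$. Then $|\sigma|\leq\pi/6$. After decreasing $\eta$, we have $I_{s,t}(\sigma)\geq c_1\log(t/s)-M$ with $c_1>0$.

Consider the holomorphic function $\Theta:=\exp((\widetilde\sigma-i\sigma)/2)$. The conjugate Poisson formula gives $\widetilde\sigma(is)-\widetilde\sigma(it)=-\pi^{-1}I_{s,t}(\sigma)+O(1)$, and so
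\begin{equation}\label{decay}
|\Theta(is)|\leq M(s/t)^{c_1/(2\pi)}|\Theta(it)|\qquad(0<s<t\leq1).
\end{equation}
Since $|\Theta|^{\pm1}\leq2\re\Theta^{\pm1}$, the Poisson integral of $|\Theta|^{\pm1}$ is at most $2|\Theta|^{\pm1}$. Therefore
\begin{equation}\label{means}
\int_{x_0-t}^{x_0+t}|\Theta|^{\pm1}dx\leq Mt\,|\Theta(x_0+it)|^{\pm1}\qquad(x_0\in\mR,\ t>0),
\end{equation}
and in particular $|\Theta|$ satisfies \eqref{A2}.

We claim that $\varrho(x):=|\Theta(x)|\,|x+i|/|x|$ also satisfies \eqref{A2}. On an interval whose distance from $0$ is at least its length, $|x+i|/|x|$ is constant up to a factor $2$. Any other interval lies in an interval $(-t,t)$ of comparable length, so only these need to be considered. For $t\leq1$, a dyadic decomposition together with \eqref{decay} and \eqref{means} gives
\[
\int_{-t}^t\varrho\,dx\leq M\sum_{k\geq0}|\Theta(i2^{-k}t)|\leq M|\Theta(it)|,\qquad\int_{-t}^t\varrho^{-1}dx\leq\frac{Mt^2}{|\Theta(it)|}.
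\]
For $t>1$, it follows that $\int_{-t}^t\varrho^{\pm1}dx\leq M\int_{-t}^t|\Theta|^{\pm1}dx$. This proves the claim.

On $\mR$, the function $(w-i)/(w+i)$ has argument $\beta(x)=-2\arctan(1/x)=2\im\log\frac{x}{x+i}$. Thus $2\log\varrho=\widetilde\beta+\widetilde\sigma$, up to an additive constant. Write $\log\varrho=v_1+\widetilde{v_2}$ as above. The bounded function $\beta+\sigma-2v_2$ has a bounded conjugate, so it equals $\re k$ for some $k\in H^\infty$. Set
\[
u:=\frac{w-i}{w+i}\cdot\frac{e^{-ik}}a.
\]
On $\mR$, the function $u\cdot(a+\psi)$ is bounded away from zero and has argument $2v_2$. Since $\|2v_2\|_\infty<\pi$, the lemma follows.
\end{proof}

\subsection{Construction of the plants}

\begin{theorem}\label{nec}
Suppose that $C\in\mS(1,1)$ does not satisfy \eqref{rad}, and let $c>0$. There are $P_0,P\in\mS(1,1)$ such that $d_\nu(P_0,P)<c\,\mu_{P_0,C}$ and $C$ does not stabilize $P$.
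\end{theorem}

\begin{proof}
We return to the disk, and take $a$ and $u$ from Lemma~\ref{seed}. Thus $u/z$ is invertible in $H^\infty$. Put
\[
A:=a+\psi,\qquad B:=1/u+\psi.
\]
We have
\[
\frac BA=\frac{1+u\psi}{uA},\qquad q:=(aK+L)^*(K+uL)=|K|^2\,\overline A\,(1+u\psi)+\frac u{|K|^2}.
\]
After multiplying $u$ by a small positive constant, we may therefore assume that $B/A\notin(-\infty,0]$ on $X$, and that $q$ has no zero on $\fM$. The plants given by $aK+L$ and $K+uL$ now satisfy the index condition, and $C$ stabilizes only the first. We use Lemma~\ref{move}, in the holomorphic case, to bring them close together.

The function $\lambda(\xi):=((1+\xi)/(1-\xi))^2$ maps $\mD$ conformally onto $\mC\setminus(-\infty,0]$. Choose $r_0<r_1<1$ such that $|\lambda^{-1}(B/A)|\leq r_0$ on $X$. Next choose $0<\rho<\min_X|A|$ with $\rho|\lambda(\xi)-1|\leq1$ for $|\xi|\leq r_1$. Then choose $\gamma>0$ with $r_1(\rho/\max_X|A|)^\gamma\geq r_0$. For $R>\max_X|A|$, let $\Sigma$ be the union of the compact sets
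\begin{align*}
\Sigma'&:=\{(x,x\lambda(\xi)):\rho\leq|x|\leq R,\ |\xi|\leq r_1(\rho/|x|)^\gamma\},\\
\Sigma''&:=\{(x,y):|x|\leq R,\ |y-x|\leq1\},
\end{align*}
and let $\Gamma$ be the part of $\Sigma$ where $|x|=R$. Then $(A,B)(X)\subset\Sigma$.

Through a point of $\Sigma'$ with $\rho<|x|<R$ passes the disk $t\mapsto(xe^t,xe^t\lambda(\xi e^{-\gamma t}))$, which lies in $\Sigma'$ for small complex $t$. The points of $\Sigma'$ with $|x|=\rho$ belong to $\Sigma''$. Through a point of $\Sigma''\setminus\Gamma$ passes the disk $t\mapsto(x+t,y+t)$. So $\Sigma$ and $\Gamma$ satisfy the hypothesis of Lemma~\ref{move}. Moreover $\overline xy\notin(-\infty,0]$ on $\Sigma'$, and $\re(\overline xy)\geq-1/4$ on $\Sigma''$. Hence for small $\varepsilon\in(0,1)$,
\begin{equation}\label{away}
\text{$\dist(\overline xy,(-\infty,-1])$ is bounded away from zero when $\dist((x,y),\Sigma)\leq\varepsilon$.}
\end{equation}

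Let $F$ be continuous on $\fM$ and equal to $(A,B)$ where $|z|\geq1/2$. Let $h=(h_1,h_2)$ be given by Lemma~\ref{move}. Put $A':=A+h_1$ and $B':=B+h_2$, and define $P_0$ and $P$ as in Remark~\ref{symbols} by
\[
V_0:=(a+h_1)K+L,\qquad V:=(1+uh_2)K+uL.
\]
Both are left invertible, since $[\,K\ \ L\,]$ is invertible. We have $\tK V_0=1$, and $\tK V=u$ vanishes at $0$. So $C$ stabilizes $P_0$ and does not stabilize $P$.

At points where $|h|\leq\varepsilon$, we have $V_0^*V=q+O(\varepsilon)$, which is bounded away from zero if $\varepsilon$ was chosen small enough. At all other points of $\mD$, we have $|z|>1/2$ and $\dist((A',B'),\Sigma)\leq\varepsilon$. There, by \eqref{inner},
\[
V_0^*V=u\,|K|^2\big(\overline{A'}B'+|K|^{-4}\big),
\]
and this is bounded away from zero by \eqref{away}, since $|K|^{-4}\geq1$. So the first case of Definition~\ref{def} applies.

On $\mT$, the vectors $V_0$ and $V/u$ have coordinates $(A',1)$ and $(B',1)$ in the orthonormal basis $K,\tK^*$. As $(A',B')$ is within $1$ of $\Gamma$, we have $\big||A'|-R\big|\leq1$ and $|B'-A'|=O(R^{1-\gamma}+1)$, with a constant independent of $R$. Consequently $\mu_{P_0,C}=\|V_0\|_\infty^{-1}\geq1/(R+2)$, while
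\[
d_\nu(P_0,P)=\operatorname*{ess\,sup}_\mT\frac{|A'-B'|}{\sqrt{1+|A'|^2}\sqrt{1+|B'|^2}}=o(1/R)\qquad(R\to\infty).
\]
Taking $R$ large completes the proof.
\end{proof}

\section{Controllers with several inputs or outputs}

The proof of Lemma~\ref{wall} used that $\overline{n_0}\,n$ is a single product. We now show that a sum of two such products behaves differently. The starting point is a failure of Rouch\'e's theorem for harmonic perturbations.

\subsection{A small perturbation that removes all zeros}

\begin{lemma}\label{harm}
For each $R\geq4$ there are $f\in H^\infty$ and a harmonic function $\phi$ on $\mD$ such that $|f(0)|\leq1$, $\big||f|-R\big|\leq1$ almost everywhere on $\mT$, and
\[
|\phi|\leq3\log R,\qquad|f+\phi|\geq1/20\qquad\text{on }\mD.
\]
\end{lemma}

\begin{proof}
Consider three compact sets, each a union of graphs of harmonic functions of $x$:
\begin{align*}
\Sigma_1&:=\{(x,\tfrac85e^{it}):|x|\leq\tfrac32,\ t\in\mR\},\\
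\Sigma_2&:=\{(x,\tfrac34e^{it}(x+1/\overline x)):1\leq|x|\leq3,\ -3\leq t\leq3\},\\
\Sigma_3&:=\{(x,\tfrac52e^{it}\log|x|):1\leq|x|\leq R,\ t\in\mR\}.
\end{align*}
All their points $(x,y)$ satisfy $|x+y|\geq1/10$. This is clear for $\Sigma_1$. On $\Sigma_2$ we have $x+y=x(1+se^{it})$ with $s>0$, so $|x+y|\geq\sin3>1/10$. For $\Sigma_3$, use $s-\frac52\log s\geq\frac52(1-\log\frac52)>1/5$.

For $|x|=1$, $\frac32$ and $3$, let $Q_x\subset\mC$ be the convex hull of the fibre over $x$ of $\Sigma_1$, $\Sigma_2$ and $\Sigma_3$, respectively. For $|x|=1$ this is the disk of radius $8/5$ about $0$. For $|x|=3/2$ it contains the disk of radius $\frac{13}8|\cos3|>8/5$. For $|x|=3$ it is the disk of radius $\frac52\log3\in(2.7,2.8)$. Put
\[
\Sigma_4:=\{(x,y):|x|\in\{1,\tfrac32,3\},\ y\in Q_x,\ |x+y|\geq\tfrac1{10}\}.
\]
Let $\Sigma$ be the union of the four sets, and let $\Gamma$ be its part where $|x|=R$. We check the hypothesis of Lemma~\ref{move} in the harmonic case.

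The graphs provide disks through all their points except those on their edges. The edges outside $\Gamma$ have
\[
(|x|,|y|)=(\tfrac32,\tfrac85),\quad(1,\tfrac32),\quad(3,\tfrac52)\quad\text{or}\quad(1,0),
\]
and so they lie in $\Sigma_4$. Now let $(x,y)\in\Sigma_4$. If $y$ is an extreme point of $Q_x$, then $(x,y)$ lies on one of the graphs defining $Q_x$, away from its edges. Otherwise $y$ is the midpoint of a segment in the fibre of $\Sigma_4$. This is clear if $|x+y|>1/10$. If $|x+y|=1/10$, then $|x|\neq3$ and $y$ is interior to $Q_x$, and we take a short segment tangent to the circle $|x+y|=1/10$. The segment gives an admissible map $\xi\mapsto(x,y+b\re\xi)$ with $b\neq0$.

Apply Lemma~\ref{move} with $F\equiv(0,8/5)$ and $\varepsilon=1/40$, and put $(f,\phi):=F+h$. This map stays within $1/40$ of $\Sigma$, and the assertions follow.
\end{proof}

\begin{lemma}\label{two}
For each $\varepsilon\in(0,1/4)$ there are $\theta\in H^\infty$, columns $\alpha,\beta\in(H^\infty)^2$ of norm at most $\varepsilon$, and a point $\xi_0\in\mD$, such that
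\[
\big||\theta|-1\big|\leq\varepsilon\ \text{ a.e.\ on }\mT,\qquad|\theta(0)-1|\leq2\varepsilon,\qquad|\theta(\xi_0)|\leq\varepsilon,\qquad\inf_\mD|\theta+\alpha^*\beta|>0.
\]
\end{lemma}

\begin{proof}
Take $f$ and $\phi$ from Lemma~\ref{harm}, with $R$ so large that $s:=3R^{-1/2}\log R\leq1/2$. Put
\[
\Delta:=R^{-1/2}\begin{bmatrix}0&\phi\\ \overline\phi&0\end{bmatrix},
\]
and write $I+\Delta=O^*O$ on $\mT$, with $O$ invertible over $H^\infty$. On $\mT$ we have $(I+\Delta)^{-1}\leq I-\Delta+2s^2I$. For each $x\in\mC^2$ the functions $|Ox|^2$ and $|(O^{-1})^*x|^2$ are subharmonic, while $\Delta$ is harmonic. So throughout $\mD$,
\[
O^*O\leq I+\Delta\quad\text{and}\quad(O^*O)^{-1}\leq I-\Delta+2s^2I.
\]
As $O^*O\geq2I-(O^*O)^{-1}$, it follows that $|O^*O-I-\Delta|\leq2s^2$ on $\mD$.

Let $\alpha$ and $\beta$ be the columns of $R^{-1/4}O$, each of norm $R^{-1/4}$, and let $\theta:=f/R$. Then
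\[
R\,|\theta+\alpha^*\beta|\geq|f+\phi|-2R^{1/2}s^2\geq\tfrac1{20}-18R^{-1/2}\log^2R.
\]
For large $R$, all the requirements except $|\theta(0)-1|\leq2\varepsilon$ now hold with $\xi_0=0$. To obtain this one too, compose with an automorphism of $\mD$ taking $0$ to a point where $\big||\theta|-1\big|\leq2\varepsilon$, and multiply $\theta$ and $\beta$ by a common unimodular constant.
\end{proof}

\subsection{Construction of the plants}

\begin{theorem}\label{matrix}
Let $(p,m)\neq(1,1)$ and $C\in\mS(m,p)$. There is a $\mu_0>0$ with the following property. For every $\eta>0$ there are $P_0,P\in\mS(p,m)$ such that $\mu_{P_0,C}\geq\mu_0$ and $d_\nu(P_0,P)<\eta$, and $C$ does not stabilize $P$.
\end{theorem}

\begin{proof}
Transposing all the systems preserves stability, the margins and the norm in Definition~\ref{def}. It also preserves the index condition. Indeed, away from the poles,
\[
\det(G_0^*G)=\overline{\det D_0}\,\det D\,\det(I+P_0^*P).
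\]
The last factor is unchanged by transposition, and the determinants of the left and right denominators of a plant differ by an invertible factor \cite{Vid}. So we may assume that $p\geq2$.

Choose $L$ over $H^\infty$ with $\tK L=I$, and fix $x_0\in X$. Replacing $L$ by $L-K\cdot(K^*L)(x_0)$, we arrange that $\Xi:=[\,K\ \ L\,]$ is unitary at $x_0$. Since $|\tK|\leq1$, we have $L^*L\geq I$ on $\fM$. The constants in $O(\varepsilon)$ below depend only on $L$.

For small $\varepsilon$, take $\theta,\alpha,\beta,\xi_0$ from Lemma~\ref{two}. Let $A$ and $B$ be the $p\times m$ matrices with $\alpha$ and $\beta$ at the top of the first column and zeros elsewhere. Let $U:=\operatorname{diag}(\theta,1,\dots,1)$, of size $m\times m$. Then
\[
|\det(U+A^*B)|=|\theta+\alpha^*\beta|\geq\delta\quad\text{on }\mD
\]
for some $\delta>0$. For a holomorphic map $\chi:\mD\to\mD$ to be chosen, put
\[
V_0:=\Xi\begin{bmatrix}A\circ\chi\\ I\end{bmatrix},\qquad V:=\Xi\begin{bmatrix}B\circ\chi\\ U\circ\chi\end{bmatrix}.
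\]
There is an open neighbourhood $\mathcal N$ of $x_0$ in $\fM$, independent of $\chi$, on which $\Xi^*\Xi$ is so close to $I$ that $|\det(V_0^*V)|\geq\delta/2$ on $\mathcal N\cap\mD$. By Lemma~\ref{partition}, there is a set $E\subset\mT$ with $0<|E|<1$ and $\widehat E\subset\mathcal N$.

Take $\chi:=e^{it}\chi_E^n$. For large $n$ and every $t$, we have $|\theta\circ\chi-1|\leq3\varepsilon$ on $\mD\setminus\mathcal N$ and almost everywhere on $\mT\setminus E$. The function $|\chi_E|$ takes all values in $(1/2,1)$ on $\mD$, and $\xi_0\neq0$. So we can also choose $n$ and $t$ with $\chi(z_0)=\xi_0$ for some $z_0\in\mD$.

On $\mD\setminus\mathcal N$, both $V_0$ and $V$ equal $L+O(\varepsilon)$. Thus $\det(V_0^*V)$ is bounded away from zero on all of $\mD$. By the corona theorem, $V_0$ and $V$ are left invertible. They define $P_0$ and $P$ as in Remark~\ref{symbols}, and the first case of Definition~\ref{def} applies.

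The boundary function of $\chi$ pulls back null subsets of $\mT$ to null sets, and the boundary function of $\theta\circ\chi$ is the composition of the boundary functions \cite{Ryf}. Hence $\big||\theta\circ\chi|-1\big|\leq3\varepsilon$ almost everywhere on $\mT$. There both $V_0$ and $V(U\circ\chi)^{-1}$ equal $L+O(\varepsilon)$, and so $d_\nu(P_0,P)=O(\varepsilon)$. Since $\tK V_0=I$, the controller stabilizes $P_0$, with $\mu_{P_0,C}=\|V_0\|_\infty^{-1}>\mu_0:=(1+\|L\|_\infty)^{-1}$. Finally, $\det(\tK V)=\theta\circ\chi$ has modulus at most $\varepsilon$ at $z_0$ and at least $1-3\varepsilon$ on $\mT$. So $C$ does not stabilize $P$.
\end{proof}

Theorems~\ref{nec} and~\ref{matrix} show that (2) implies (3), and Theorem~\ref{main} is proved.

\section{Examples and a corollary}

All systems in this section are scalar. Functions of $s$ in the right half-plane are transferred to $\mD$ by $s=(1+z)/(1-z)$.

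\medskip
\noindent$1^\circ$ Suppose that $C=n/d$ is a coprime factorization over the disk algebra. Then $K=[\,d\ \ n\,]^{\top}/O$, where $\log|O|$ is the Poisson integral of the continuous function $\frac12\log(|n|^2+|d|^2)$. So $|K(z)|\to1$ as $|z|\to1$, and \eqref{rad} holds. This covers all rational controllers, and also, for instance, $e^{-sT}/(s+1)$. In particular, the distances between delay plants computed in \cite[Section~6]{FS} may be used in \eqref{RS} with any of these controllers.

\medskip
\noindent$2^\circ$ Let $C=ke^{-sT}$, with $k\neq0$ and $T>0$. Then
\[
|K(s)|^2=\frac{1+|k|^2e^{-2T\re s}}{1+|k|^2}\longrightarrow\frac1{1+|k|^2}\qquad(s\to+\infty).
\]
So statement (2) of Theorem~\ref{main} fails, however small the gain and the delay are.

\medskip
\noindent$3^\circ$ If $C$ is a Blaschke product, then $|K|^2=(1+|C|^2)/2$. If its zeros are $1-2^{-n}$, $n\geq1$, then every point of $[0,1)$ lies within a fixed hyperbolic distance of a zero, and \eqref{rad} fails. If its zeros are $1-1/n!$, then $|C|\to1$ along the hyperbolic midpoints of consecutive zeros, and \eqref{rad} holds. In the second case $|K|^2=1/2$ at each zero, so \eqref{rad} is strictly weaker than normalization in $S$.

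\medskip
Finally, once a pair of plants passes the test with one controller satisfying \eqref{rad}, the inequality holds for that pair with every controller, including those with delays.

\begin{corollary}
Let $P_0,P,C_0\in\mS(1,1)$. Suppose that $C_0$ satisfies \eqref{rad} and that $d_\nu(P_0,P)<\mu_{P_0,C_0}$. Then \eqref{RS} holds for $P_0$, $P$ and every $C\in\mS(1,1)$.
\end{corollary}

\begin{proof}
We may assume that $d:=d_\nu(P_0,P)<\mu:=\min\{\mu_{P_0,C_0},\mu_{P_0,C}\}$. For $t\in[0,1]$ put
\[
L_t:=(1-t)\frac{\tK_0}{\tK_0G_0}+t\,\frac{\tK}{\tK G_0},
\]
where $\tK_0$ belongs to $C_0$. Then $L_tG_0=1$ and $\|L_t\|_\infty\leq1/\mu$. As in \eqref{onX},
\[
|L_tG|\geq\sqrt{1-d^2}-d\sqrt{\mu^{-2}-1}>0\quad\text{on }X.
\]
So whenever $L_tG$ is invertible in $H^\infty$, the norm of its inverse has a bound independent of $t$. The set of such $t$ is therefore open and closed. It contains $0$ by Theorem~\ref{suff}, and hence it contains $1$. Thus $C$ stabilizes $P$, and \eqref{RS} follows as at the end of the proof of Theorem~\ref{suff}.
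\end{proof}

\begin{thebibliography}{99}

\bibitem{BS12} J.A. Ball and A.J. Sasane. Extension of the $\nu$-metric. \emph{Complex Analysis and Operator Theory}, 6:65--89, 2012.

\bibitem{BS12b} J.A. Ball and A.J. Sasane. Extension of the $\nu$-metric: the $H^\infty$ case. arXiv:1010.1843.

\bibitem{BuS} S. Bu and W. Schachermayer. Approximation of Jensen measures by image measures under holomorphic functions and applications. \emph{Transactions of the American Mathematical Society}, 331:585--608, 1992.

\bibitem{FS} M. Frentz and A. Sasane. Reformulation of the extension of the $\nu$-metric for $H^\infty$. arXiv:1210.0402.

\bibitem{Gam} T.W. Gamelin. \emph{Uniform Algebras}. Prentice-Hall, 1969.

\bibitem{Gar} J.B. Garnett. \emph{Bounded Analytic Functions}. Revised first edition, Springer, 2007.

\bibitem{HS} H. Helson and G. Szeg\H{o}. A problem in prediction theory. \emph{Annali di Matematica Pura ed Applicata}, 51:107--138, 1960.

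\bibitem{HMW} R. Hunt, B. Muckenhoupt and R. Wheeden. Weighted norm inequalities for the conjugate function and Hilbert transform. \emph{Transactions of the American Mathematical Society}, 176:227--251, 1973.

\bibitem{Pol} E.A. Poletsky. Plurisubharmonic functions as solutions of variational problems. \emph{Proceedings of Symposia in Pure Mathematics}, 52, Part~1:163--171, 1991.

\bibitem{Ros} H. Rossi. The local maximum modulus principle. \emph{Annals of Mathematics}, 72:1--11, 1960.

\bibitem{Ryf} J.V. Ryff. Subordinate $H^p$ functions. \emph{Duke Mathematical Journal}, 33:347--354, 1966.

\bibitem{Sas12} A. Sasane. Extension of the $\nu$-metric for stabilizable plants over $H^\infty$. \emph{Mathematical Control and Related Fields}, 2:29--44, 2012. Numbering as in arXiv:1107.5928.

\bibitem{Smi} M.C. Smith. On stabilization and the existence of coprime factorizations. \emph{IEEE Transactions on Automatic Control}, 34:1005--1007, 1989.

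\bibitem{Vid} M. Vidyasagar. \emph{Control System Synthesis: A Factorization Approach}. MIT Press, 1985.

\bibitem{Vin93} G. Vinnicombe. Frequency domain uncertainty and the graph topology. \emph{IEEE Transactions on Automatic Control}, 38:1371--1383, 1993.

\bibitem{WM} N. Wiener and P. Masani. The prediction theory of multivariate stochastic processes, I. \emph{Acta Mathematica}, 98:111--150, 1957.

\bibitem{Wol} T.H. Wolff. Counterexamples to two variants of the Helson--Szeg\H{o} theorem. \emph{Journal d'Analyse Math\'ematique}, 88:41--62, 2002.

\end{thebibliography}
\end{document}
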